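# A short proof of the risk bound for ill-posed inverse problems with an estimated operator

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the estimation of φ in the model $r=T\varphi$ when both $r$ and the linear operator $T$ are estimated. Johannes, Van Bellegem and Vanhems (2007) bound the risk of regularized estimators in a Hilbert scale, under a link condition whose index function is concave near the origin. They treat operators with known and with unknown reduced form separately. We obtain both bounds from one short argument, in which the solution is split into two non-random pieces and the triangle inequality is applied to a four-term identity. The argument needs only second moments of the error in $T$ and in its adjoint, evaluated at fixed vectors. The original results assume fourth moments.

**Keywords:** inverse problem, estimated operator, Hilbert scale, spectral regularization, approximate source condition.

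**JEL Classification:** primary C14, secondary C30

## 1 Introduction

In many structural models the function of interest φ is defined by a linear equation

$$r=T\varphi, \tag{1.1}$$

and the data supply only estimators $\hat r$ and $\hat T$ of its two ingredients. In density deconvolution, $T$ is the convolution with an error density, which may have to be learned from an auxiliary sample (Neumann (1997)). In nonparametric instrumental regression, $T$ is built from the joint law of the regressor and the instrument (Newey and Powell (2003), Hall and Horowitz (2005)). In both cases $T$ has no bounded inverse, so that the empirical equation must be regularized.

Johannes, Van Bellegem and Vanhems (2007), henceforth JVV, give a general risk bound for this problem. (A revised version appeared in 2011; our numbering refers to the 2007 paper.) They assume that φ belongs to a Hilbert scale and that $T$ is linked to the scale by an index function κ which is concave near zero. If δ and γ measure the squared errors of $\hat r$ and $\hat T$, then a suitably tuned estimator has a risk of order at most $\zeta(\delta+\gamma)$, where ζ is determined by κ. The result comes in two forms. Their Theorem 3.1 concerns spectral cut-off when $T$ and the scale are diagonalized by known unitary maps. Their Theorem 3.3 concerns general regularization schemes without that restriction.

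Each form rests on its own lemma about the regularization bias, adapted from Nair, Pereverzev and Tautenhahn (2005). The link condition is first converted into a source condition. Three coupled estimates of the bias are then derived, one of them by Jensen's inequality over both the sample space and the spectrum. Finally these estimates are untangled with an auxiliary monotone function. Because the bias is random, separating it from $\hat T-T$ costs a fourth moment.

The purpose of this note is to give a single, direct proof of both theorems. Consider for simplicity the norm of the underlying space. For a regularization parameter α we write

$$\varphi=\alpha h+T^*Th,\qquad h:=(T^*T+\alpha)^{-1}\varphi .$$

One use of the Cauchy–Schwarz inequality controls both $h$ and $Th$. After replacing $T^*$ by $\hat T^*$ in the second piece, we are left with terms that the regularization scheme bounds by its very definition. No source condition, Jensen inequality or perturbation bound for functions of operators is needed. Moreover, the operator error meets only the two non-random vectors φ and $Th$. This is why second moments suffice, and why the two theorems have the same proof.

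The ingredients have a history. Splitting the solution into a small remainder and an element of the range of $T^*$ is the method of approximate source conditions (Baumeister (1987), Hofmann (2006)). Exchanging $T^*$ for $\hat T^*$ on such an element is familiar from the theory of perturbed operators (see e.g. Vainikko and Veretennikov (1986)). Our use of concavity, only through the monotonicity of $\kappa(t)/t$, goes back at least to Mathé and Pereverzev (2003). Blanchard, Mathé and Mücke (2019) use the same property to dispense with operator monotonicity in kernel learning. Noisy operators are also studied by Tautenhahn (2008) for Tikhonov and total least squares methods, by Dunker, Florens, Hohage, Johannes and Mammen (2014) and Hohage and Werner (2022) with variational techniques, and by Babii and Florens (2018) in models that are not identified. Our contribution is the short route from the link condition to the bounds of JVV, together with the weaker moment condition that it reveals.

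Section 2 states the structural assumptions and Section 3 the risk bounds. Section 4 checks the moment condition in the two examples above. Proofs are collected in the appendix, and use nothing beyond the spectral calculus and elementary inequalities.

## 2 Hilbert scales

### 2.1 Definition

Let $H$ and $G$ be separable Hilbert spaces, real or complex, and let $T:H\to G$ be bounded and linear. Let $B$ be a self-adjoint operator in $H$ with $B\ge c_b>0$. For $\nu\in\mathbb R$ put $\|u\|_\nu:=\|B^{\nu/2}u\|$, and for $\nu\ge0$ let $H_\nu$ be the domain of $B^{\nu/2}$. The Cauchy–Schwarz inequality gives

$$|\langle x,u\rangle|\le\|x\|_\nu\,\|u\|_{-\nu},\qquad x\in H_\nu,\ u\in H,\ \nu\ge0. \tag{2.1}$$

The risk is measured in the norm $\|\cdot\|_s$ for a fixed $s\ge0$. In a Sobolev scale this norm also controls the derivatives up to order $s$. We write

$$A:=TB^{-s/2},\qquad \tau:=\|B^{-s/2}\|\le c_b^{-s/2}.$$

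### 2.2 The link condition

An *index function* is a continuous, strictly increasing function κ on $[0,\infty)$ with $\kappa(0)=0$. We denote its inverse by Φ, and the inverse of $t\mapsto t\Phi(t)$ by ζ.

**Assumption 2.1.**

(i) The solution of (1.1) satisfies $\varphi\in H_p$ for some $p\ge s$.

(ii) The index function κ is concave on $[0,t_0]$ for some $t_0>0$. Equivalently, Φ is convex on $(0,\kappa(t_0)]$.

(iii) There is $c>0$ such that $c\|u\|_{s-p}\le\|\kappa^{1/2}(A^*A)u\|$ for all $u\in H$.

These are the structural hypotheses of JVV, except that (iii) retains only the lower half of their two-sided condition (2.2).

**Example 2.1.** In the finitely smoothing case, $\kappa(t)=t^\beta$ with $0<\beta\le1$, and $\zeta(t)=t^{\beta/(1+\beta)}$. In the infinitely smoothing case, $\kappa(t)=|\log t|^{-\beta}$ near zero with $\beta>0$, and $\zeta(t)\sim|\log t|^{-\beta}$ as $t\to0$.

## 3 Main results

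All estimators are assumed to be measurable, and $\alpha>0$ is non-random. We put no restriction on the dependence between $\hat r$ and $\hat T$.

### 3.1 Risk bound for a known reduced form

Let μ be a σ-finite measure on a space Ω. Suppose that there are known unitary maps $U:H\to L^2_\mu(\Omega)$ and $V:G\to L^2_\mu(\Omega)$ such that $UBU^{-1}$ and $VTU^{-1}$ are the multiplications by functions $b$ and λ, respectively. Given a jointly measurable estimator $\hat\lambda$ of λ, which need not be bounded, the spectral cut-off estimator is defined by

$$U\hat\varphi_s:=\frac{V\hat r}{\hat\lambda}\,\mathbb 1\{|\hat\lambda|^2\ge\alpha b^s\}. \tag{3.1}$$

**Theorem 3.1.** *Let Assumption 2.1 hold. Suppose that $\mathbb E\|\hat r-r\|^2\le\delta$ and $\sup_{\omega\in\Omega}\mathbb E|\hat\lambda(\omega)-\lambda(\omega)|^2\le\gamma$, where $\delta+\gamma>0$. Then for every $\alpha>0$ the estimator (3.1) satisfies*

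$$\mathbb E\|\hat\varphi_s-\varphi\|_s^2\le C\Big\{\frac{\delta+\gamma}{\alpha}+\kappa(\alpha)\Big\}. \tag{3.2}$$

*In particular, for any $d>0$ the choice $\alpha=d(\delta+\gamma)/\zeta(d(\delta+\gamma))$ gives*

$$\mathbb E\|\hat\varphi_s-\varphi\|_s^2\le C'\,\zeta(\delta+\gamma). \tag{3.3}$$

*The constants $C$ and $C'$ do not depend on α, δ or γ.*

This contains Theorem 3.1 of JVV, because their hypothesis $\sup_\omega\mathbb E|\hat\lambda(\omega)-\lambda(\omega)|^4\le\gamma^2$ implies ours.

### 3.2 Risk bound for an unknown reduced form

Now let $\hat T:H\to G$ be any random bounded operator, and put $\hat A:=\hat TB^{-s/2}$. A Borel function $g_\alpha:(0,\infty)\to\mathbb R$, extended by $g_\alpha(0):=0$, defines the estimator

$$\hat\varphi_s:=B^{-s/2}g_\alpha(\hat A^*\hat A)\hat A^*\hat r. \tag{3.4}$$

**Assumption 3.1.** There are constants $c_1,c_2>0$ such that, for all $t,\alpha>0$,

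$$\sqrt t\,|g_\alpha(t)|\le c_1/\sqrt\alpha,\qquad |1-tg_\alpha(t)|\le1,\qquad t\,|1-tg_\alpha(t)|\le c_2\alpha .$$

These conditions are part of Assumption 3.1 of JVV. They hold for spectral cut-off and for Tikhonov regularization of any fixed order.

**Assumption 3.2.** For all non-random $u\in H$ and $v\in G$,

$$\mathbb E\|(\hat T-T)u\|^2\le\gamma\|u\|^2,\qquad \mathbb E\|(\hat T-T)^*v\|^2\le\gamma\|v\|^2 .$$

**Theorem 3.2.** *Let Assumptions 2.1, 3.1 and 3.2 hold. Suppose that $\mathbb E\|\hat r-r\|^2\le\delta$, where $\delta+\gamma>0$. Then the estimator (3.4) satisfies (3.2) for every $\alpha>0$, and it satisfies (3.3) for the choice of α given in Theorem 3.1.*

This contains Theorem 3.3 of JVV, because their hypothesis $\mathbb E\|\hat T-T\|^4\le\gamma^2$ implies $\mathbb E\|\hat T-T\|^2\le\gamma$, and hence Assumption 3.2.

**Remark 3.1.** (i) Inequality (A.5) below gives explicit constants. They depend on φ only through an upper bound for $\|\varphi\|_p$, and on $T$ only through $c$ and an upper bound for $\|A\|$. The bounds are therefore uniform over the corresponding classes.

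(ii) Assumption 3.2 can hold with $\gamma\to0$ even though $\hat T$ does not converge in operator norm. Section 4.1 gives an example.

The same proof applies when finite smoothing is assumed directly on $T$.

**Corollary 3.3.** *Suppose that $c\|u\|_{-a}\le\|Tu\|$ for some $a,c>0$ and all $u\in H$, and that $\varphi\in H_p$ with $s\le p\le a+2s$. Let Assumptions 3.1 and 3.2 hold, and let $\mathbb E\|\hat r-r\|^2\le\delta$, where $\delta+\gamma>0$. Put $\theta:=(a+s)/(a+p)$ and $\alpha=d(\delta^\theta+\gamma^\theta)$ for some $d>0$. Then the estimator (3.4) satisfies*

$$\mathbb E\|\hat\varphi_s-\varphi\|_s^2\le C\big(\delta^{(p-s)/(a+p)}+\gamma^{(p-s)/(a+p)}\big).$$

JVV supplement their two general bounds by refinements for finitely smoothing operators, stated under different hypotheses (their Theorems 3.2 and 3.4). The corollary recovers their Theorem 3.4 in the range $p\le a+2s$. We make no claim about the rest of those refinements.

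## 4 Examples

### 4.1 Deconvolution with an estimated error law

Let $Y=X+\varepsilon$, where $X$ and ε are independent and have densities. Take $H=G=L^2(\mathbb R)$, and let $\varphi=f_X$ and $r=f_Y$. The Fourier transform turns $T$ into the multiplication by $\lambda(t)=\mathbb Ee^{-it\varepsilon}$. Given an iid sample $\varepsilon_1,\dots,\varepsilon_m$ of the error, let $\hat T$ be the Fourier multiplier with symbol $\hat\lambda(t)=m^{-1}\sum_je^{-it\varepsilon_j}$.

**Proposition 4.1.** *Let Assumptions 2.1 and 3.1 hold, and let $\hat r$ be any estimator of $f_Y$ with $\mathbb E\|\hat r-f_Y\|^2\le\delta$. Then the estimator (3.4) satisfies (3.2) and (3.3) with $\gamma=1/m$.*

In this example $\|\hat T-T\|\ge1$ for every sample. Indeed, $\lambda(t)\to0$ as $t\to\infty$, while the almost periodic function $\hat\lambda$ keeps returning arbitrarily close to $\hat\lambda(0)=1$. A bound in terms of the operator norm therefore cannot establish consistency here, whereas Theorem 3.2 applies to every scheme that satisfies Assumption 3.1.

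### 4.2 Instrumental regression by orthogonal series

Let $\mathbb E[Y-\varphi(Z)\mid W]=0$, where $(Z,W)$ has a density $f\le M$ on $[0,1]^2$ and $\mathbb E[Y^2\mid W]\le\sigma^2$. On $H=G=L^2[0,1]$, equation (1.1) holds with

$$(Tu)(w)=\int u(z)f(z,w)\,dz,\qquad r(w)=\mathbb E[Y\mid W=w]\,f_W(w).$$

Let $P_k$ and $\Pi_k$ be the projections onto the first $k$ elements of two real orthonormal bases $(e_j)$ and $(\psi_j)$. From an iid sample of size $n$ we form

$$\hat r=\frac1n\sum_{i=1}^n\sum_{j=1}^kY_i\,\psi_j(W_i)\,\psi_j,\qquad \hat Tu=\frac1n\sum_{i=1}^n\sum_{j=1}^k(P_ku)(Z_i)\,\psi_j(W_i)\,\psi_j .$$

**Proposition 4.2.** *Under Assumptions 2.1 and 3.1, the estimator (3.4) satisfies (3.2) and (3.3) with*

$$\delta=\sigma^2Mk/n+\|r-\Pi_kr\|^2,\qquad \gamma=Mk/n+\|T-\Pi_kTP_k\|^2 .$$

Although $k^2$ coefficients of $T$ are estimated, the variance part of γ is of order $k/n$, for any choice of the bases.

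## A Proofs of Section 3

**Proof of Theorems 3.1 and 3.2.** Fix $\alpha>0$ and put $x:=B^{s/2}\varphi$.

*Step 1: a non-random splitting of $x$.* Let $K:=\max\{1,\kappa(\|A\|^2)/\kappa(t_0)\}$. For $0\le t\le\|A\|^2$,

$$\kappa(t)\le K\kappa(t\wedge t_0)\le K\kappa(\alpha)\,(1+t/\alpha).$$

The second inequality follows from monotonicity if $t\wedge t_0\le\alpha$, and from concavity and $\kappa(0)=0$ otherwise. Assumption 2.1(iii) and the spectral calculus thus give

$$\|u\|_{s-p}^2\le\frac{K\kappa(\alpha)}{c^2\alpha}\big(\alpha\|u\|^2+\|Au\|^2\big),\qquad u\in H. \tag{A.1}$$

Define $h:=(A^*A+\alpha)^{-1}x$, so that

$$x=\alpha h+A^*Ah,\qquad Q:=\langle x,h\rangle=\alpha\|h\|^2+\|Ah\|^2 .$$

By (2.1) and (A.1),

$$Q^2\le\|\varphi\|_p^2\,\|h\|_{s-p}^2\le\|\varphi\|_p^2\,\frac{K\kappa(\alpha)}{c^2\alpha}\,Q .$$

Also $Q\le\|x\|^2/\alpha$, because $\|h\|\le\|x\|/\alpha$. Hence

$$\alpha Q\le K\kappa(\alpha)\|\varphi\|_p^2/c^2,\qquad \|Ah\|\le\|\varphi\|_s/\sqrt\alpha . \tag{A.2}$$

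*Step 2: the error identity.* In both theorems $B^{s/2}\hat\varphi_s=S\hat r$ for a random operator $S$ which, together with $R:=I-S\hat A$, satisfies

$$\|S\|\le c_1/\sqrt\alpha,\qquad \|R\|\le1,\qquad \|R\hat A^*\|\le\sqrt{c_2\alpha}. \tag{A.3}$$

- In Theorem 3.2, take $S=g_\alpha(\hat A^*\hat A)\hat A^*$. By the polar decomposition of $\hat A$, the three norms are at most the suprema over $t\ge0$ of $\sqrt t\,|g_\alpha(t)|$, $|1-tg_\alpha(t)|$ and $\sqrt t\,|1-tg_\alpha(t)|$. So (A.3) follows from Assumption 3.1.
- In Theorem 3.1, identify $H$ and $G$ with $L^2_\mu(\Omega)$. Let $\hat T$ and $\hat A$ be the multiplications by $\hat\lambda$ and $\hat a:=\hat\lambda b^{-s/2}$. Then $S$ and $R$ are the multiplications by $\hat a^{-1}\mathbb 1\{|\hat a|^2\ge\alpha\}$ and $\mathbb 1\{|\hat a|^2<\alpha\}$, and (A.3) holds with $c_1=c_2=1$. Tonelli's theorem gives the inequalities of Assumption 3.2. In particular, $\hat T\varphi$ and $\hat T^*Ah$ lie in $L^2_\mu(\Omega)$ almost surely, even if $\hat\lambda$ is unbounded.

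Since $\hat Ax=\hat T\varphi$, we have $S\hat r-x=S(\hat r-\hat T\varphi)-Rx$. Substituting $x=\alpha h+A^*Ah$ in the last term yields

$$B^{s/2}(\hat\varphi_s-\varphi)=S(\hat r-\hat T\varphi)+R(\hat A-A)^*Ah-\alpha Rh-R\hat A^*Ah . \tag{A.4}$$

We bound the root mean square of each term by means of (A.3).

- We have $\hat r-\hat T\varphi=(\hat r-r)-(\hat T-T)\varphi$ and $\|\varphi\|\le\tau\|\varphi\|_s$. So the first term contributes at most $c_1(\sqrt\delta+\tau\|\varphi\|_s\sqrt\gamma)/\sqrt\alpha$.
- We have $(\hat A-A)^*=B^{-s/2}(\hat T-T)^*$, and $Ah$ is non-random. So the second term contributes at most $\tau\sqrt\gamma\,\|Ah\|$.
- The last two terms contribute at most $\alpha\|h\|+\sqrt{c_2\alpha}\,\|Ah\|\le\sqrt{(1+c_2)\alpha Q}$.

Minkowski's inequality and (A.2) now give

$$\big(\mathbb E\|\hat\varphi_s-\varphi\|_s^2\big)^{1/2}\le\frac{c_1\sqrt\delta+(1+c_1)\tau\|\varphi\|_s\sqrt\gamma}{\sqrt\alpha}+\frac{\|\varphi\|_p}{c}\sqrt{(1+c_2)K\kappa(\alpha)}, \tag{A.5}$$

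which proves (3.2).

*Step 3: the choice of α.* Let $z:=\zeta(d(\delta+\gamma))$, so that $z\Phi(z)=d(\delta+\gamma)$. The prescribed parameter is $\alpha=\Phi(z)$. Therefore $\kappa(\alpha)=z$ and $(\delta+\gamma)/\alpha=z/d$, and (3.2) bounds the risk by $C(1+1/d)z$. Finally, ζ is increasing and $\zeta(t)/t=1/\Phi(\zeta(t))$ is decreasing, so $z\le(1\vee d)\,\zeta(\delta+\gamma)$. This proves (3.3). □

**Proof of Corollary 3.3.** Let $\beta:=(p-s)/(a+s)\in[0,1]$. We have $\|u\|_{-a-s}=\|B^{-s/2}u\|_{-a}\le\|Au\|/c$. Hölder's inequality for the spectral measure of $B$ then gives

$$\|u\|_{s-p}^2\le\|u\|^{2(1-\beta)}\|u\|_{-a-s}^{2\beta}\le c^{-2\beta}\alpha^{\beta-1}\big(\alpha\|u\|^2+\|Au\|^2\big).$$

This is (A.1) with $c^{-2\beta}\alpha^\beta$ in place of $K\kappa(\alpha)/c^2$. Steps 1 and 2 use κ only through (A.1), so the risk is at most $C\{(\delta+\gamma)/\alpha+\alpha^\beta\}$. The result follows because $\theta\beta=1-\theta=(p-s)/(a+p)$. □

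## B Proofs of Section 4

**Proof of Proposition 4.1.** For each $t$ we have $\mathbb E|\hat\lambda(t)-\lambda(t)|^2=(1-|\lambda(t)|^2)/m\le1/m$. By the theorems of Plancherel and Tonelli, Assumption 3.2 holds with $\gamma=1/m$. Since $|\hat\lambda|\le1$, the operator $\hat T$ is bounded and Theorem 3.2 applies. □

**Proof of Proposition 4.2.** The means of $\hat r$ and $\hat Tu$ are $\Pi_kr$ and $\Pi_kTP_ku$. Each of their $k$ coefficients is an average of $n$ iid variables, and

$$\mathbb E[Y^2\psi_j(W)^2]\le\sigma^2M,\qquad \mathbb E[(P_ku)(Z)^2\psi_j(W)^2]\le M\|u\|^2 .$$

Adding squared bias and variance gives the stated δ and the first half of Assumption 3.2. The second half follows in the same way from

$$\hat T^*v=\frac1n\sum_{i=1}^n\sum_{j=1}^k(\Pi_kv)(W_i)\,e_j(Z_i)\,e_j .$$

Theorem 3.2 concludes the proof. □

## References

Babii, A., and J.-P. Florens (2018): "Is completeness necessary? Penalized estimation in non identified linear models," arXiv:1709.03473.

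Baumeister, J. (1987): *Stable Solution of Inverse Problems.* Vieweg, Braunschweig.

Blanchard, G., P. Mathé, and N. Mücke (2019): "Lepskiĭ principle in supervised learning," arXiv:1905.10764.

Dunker, F., J.-P. Florens, T. Hohage, J. Johannes, and E. Mammen (2014): "Iterative estimation of solutions to noisy nonlinear operator equations in nonparametric instrumental regression," *J. Econometrics*, 178, 444–455.

Hall, P., and J. L. Horowitz (2005): "Nonparametric methods for inference in the presence of instrumental variables," *Ann. Statist.*, 33, 2904–2929.

Hofmann, B. (2006): "Approximate source conditions in Tikhonov–Phillips regularization and consequences for inverse problems with multiplication operators," *Math. Methods Appl. Sci.*, 29, 351–371.

Hohage, T., and F. Werner (2022): "Error estimates for variational regularization of inverse problems with general noise models for data and operator," *Electron. Trans. Numer. Anal.*, 57, 127–152.

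Johannes, J., S. Van Bellegem, and A. Vanhems (2007): "A unified approach to solve ill-posed inverse problems in econometrics," CORE Discussion Paper 2007/83.

——— (2011): "Convergence rates for ill-posed inverse problems with an unknown operator," *Econometric Theory*, 27, 522–545.

Mathé, P., and S. V. Pereverzev (2003): "Geometry of linear ill-posed problems in variable Hilbert scales," *Inverse Problems*, 19, 789–803.

Nair, M. T., S. V. Pereverzev, and U. Tautenhahn (2005): "Regularization in Hilbert scales under general smoothing conditions," *Inverse Problems*, 21, 1851–1869.

Neumann, M. H. (1997): "On the effect of estimating the error density in nonparametric deconvolution," *J. Nonparametr. Statist.*, 7, 307–330.

Newey, W. K., and J. L. Powell (2003): "Instrumental variable estimation of nonparametric models," *Econometrica*, 71, 1565–1578.

Tautenhahn, U. (2008): "Regularization of linear ill-posed problems with noisy right hand side and noisy operator," *J. Inverse Ill-Posed Probl.*, 16, 507–523.

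Vainikko, G. M., and A. Yu. Veretennikov (1986): *Iteration Procedures in Ill-Posed Problems* (in Russian). Nauka, Moscow.
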